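# The Average-Case Cost of an Ordering Cone in Multiobjective Branch and Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiobjective branch and bound algorithm discards more subboxes when Pareto dominance is replaced by the dominance of a larger ordering cone. In this paper, we determine how much is saved on average when the objectives are independent Brownian motions of one variable. The least expected number of evaluations needed for accuracy $\varepsilon$, at any fixed confidence, is asymptotic to a positive constant times $\varepsilon^{-(2-2p)}\ln(1/\varepsilon)$. Here $p\in(0,1)$ is the degree of the positive homogeneous harmonic function outside the cone that vanishes on its boundary. The lower bound holds for all adaptive algorithms, and a cone dominance-based branch and bound algorithm attains it, including the constant. In particular, every enlargement of the cone lowers the exponent, and ice cream cones have the largest exponent for a given solid angle. Finally, for a large number $m$ of objectives, the exponent of the polyhedral cone with trade-off bound $\tau$ passes from $2$ to $0$ when $\tau$ is of order $\sqrt{(\ln m)/m}$.

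## 1 Introduction

A multiobjective optimization problem usually has many efficient solutions, and approximating all of them is expensive. A decision maker who rejects extreme trade-offs can express this by an ordering cone larger than the nonnegative orthant. Wu and Yang [16] put such cones into the discarding test of a branch and bound algorithm. They treat polyhedral and ice cream cones, prove convergence, and observe that far fewer subboxes survive. It is natural to ask how the necessary work depends on the cone.

A worst-case analysis of that algorithm cannot show the saving, since on a constant function it discards nothing. We therefore use the Wiener measure, the classical average-case model of global optimization. For one objective, the optimal nonadaptive error with $n$ evaluations has order $n^{-1/2}$ [15], while adaptive algorithms achieve every polynomial order [3]. Grill, Valko and Munos [11] reach accuracy $\varepsilon$ with $O(\ln^2(1/\varepsilon))$ evaluations.

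For several objectives, Calvin and Žilinskas [4] analyze smooth bi-objective problems of one variable. Nika et al. [14] give upper bounds for Pareto dominance with Gaussian process objectives and noisy evaluations. Ararat and Tekin [1] study general polyhedral cones for finitely many noisy alternatives. To our knowledge, the optimal rate under the Wiener measure has not been determined even for two objectives and Pareto dominance.

In this paper, we determine the optimal cost for every pointed closed convex cone $\mathcal C$ with nonempty interior. With failure probability $\delta\in(0,1)$, it satisfies
$$
N(\varepsilon,\delta)\sim c(\mathcal C,\delta)\,\varepsilon^{-\gamma}\ln(1/\varepsilon),\qquad \gamma=2-2p(\mathcal C)
$$
(Theorem 7). For two objectives, Pareto dominance gives $\gamma=2/3$, whereas the polyhedral cone used in the experiments of [16] gives $\gamma\approx0.166$.

Several ingredients come from earlier work. The first step of our algorithm combines the discarding test of [16] with confidence bounds like those of [11]. A scalar analogue of our cost integral appears in [3]. The number $p$ is the classical exit exponent of Brownian motion [2, 5]. For two objectives, efficient points are Brownian cone points, and $\gamma$ is the dimension found by Evans [8]. Our convergence proof follows the second-moment scheme used for Minkowski contents, as in [12].

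Section 2 fixes the model and notation. Section 3 presents the algorithm and proves its optimality. Section 4 compares particular cones.

## 2 Preliminaries

Let $m\ge2$, and let $\mathcal C\subset\mathbb R^m$ be a pointed closed convex cone with nonempty interior. We write $y\leqq y'$ if $y'-y\in\mathcal C$. Fix $e\in\operatorname{int}\mathcal C$, scaled so that its distance to $\partial\mathcal C$ is $1$, and put $\sigma=\|e\|$. Then
$$
-\|y\|e\leqq y\leqq\|y\|e,\qquad y\in\mathbb R^m.
$$
We study the problem
$$
\mathcal C\text{-}\min_{t\in[0,1]}F(t),
$$
where $F$ is a standard Brownian motion in $\mathbb R^m$. Correlated objectives with a nonsingular covariance reduce to this case by a linear change of $\mathcal C$ and $e$.

A solution $t$ is *efficient* if $F(s)\leqq F(t)$ implies $F(s)=F(t)$. It is *$re$-efficient* if no $s$ satisfies $F(s)\leqq F(t)-re$. By compactness, every $t$ satisfies $F(s)\leqq F(t)$ for some efficient $s$. For $X\subseteq[0,1]$, let $A(X)=F(X)+\operatorname{int}\mathcal C$.

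**Definition 1.** A finite set $X$ is an *$\varepsilon$-cover* if $F(t)+\varepsilon e\in A(X)$ for every $t\in[0,1]$.

It suffices to check this for efficient $t$. The nondominated members of an $\varepsilon$-cover again form an $\varepsilon$-cover, and each of them is $\varepsilon e$-efficient.

An *algorithm* evaluates $F$ at points chosen sequentially, using earlier values and independent randomness. It stops after $T<\infty$ evaluations, and it *succeeds* if the evaluated points form an $\varepsilon$-cover. Only evaluations are counted. Let $N(\varepsilon,\delta)$ be the infimum of $\mathbb ET$ over algorithms that succeed with probability at least $1-\delta$.

Conditionally on the observations, the pieces of $F$ between consecutive evaluated points are independent Brownian bridges. This standard fact follows by induction on the number of evaluations.

Throughout, $\varepsilon$ is sufficiently small and $L=\ln(1/\varepsilon)$. Lebesgue measure is denoted by $|\cdot|$. The letter $c$ denotes positive constants that depend only on $\mathcal C$, $e$ and any indicated subscripts.

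Put $\psi(y)=\max\{r:y-re\in\mathcal C\}$. This function is superadditive and satisfies $\psi(y)\ge-\|y\|$, so it is $1$-Lipschitz. Define
$$
\Delta(t)=\max_{s\in[0,1]}\psi(F(t)-F(s)),\qquad
d_X(t)=\operatorname{dist}\big(F(t)+\varepsilon e,\ \mathbb R^m\setminus A(X)\big),
$$
and write $d=d_{[0,1]}$. Both $\Delta(t)$ and $d_X(t)$ are $1$-Lipschitz functions of $F(t)$. The solution $t$ is $re$-efficient exactly when $\Delta(t)<r$. We have $d_X\le d$, and $d_X(t)\ge\varepsilon$ for $t\in X$. Moreover,
$$
\varepsilon+\Delta(t)\le d(t)\le\sigma(\varepsilon+\Delta(t)).\tag{2.1}
$$
The first inequality follows from the scaling of $e$, and the second from $F(t)-\Delta(t)e\notin A([0,1])$. The cost of an instance will be measured by
$$
H_\varepsilon=\int_0^1\frac{dt}{d(t)^2}.
$$

Next we define the exponent. Let $D=\mathbb R^m\setminus(-\mathcal C)$. Then $D+\mathcal C\subseteq D$. The set $D$ is connected, since each ray $y+\mathbb R_+e$ with $y\in D$ stays in $D$ and enters $\operatorname{int}\mathcal C$. With $\nu$ the standard Gaussian measure, put
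$$
p=p(\mathcal C)=\inf_{0\ne f\in C_c^\infty(D)}\frac{\int\|\nabla f\|^2\,d\nu}{\int f^2\,d\nu},\qquad \gamma=2-2p.\tag{2.2}
$$
Thus $p$ is the lowest Dirichlet eigenvalue of $-\nabla^2+y\cdot\nabla$ on $D$. The spectrum is discrete because $H^1(\nu)$ embeds compactly in $L^2(\nu)$. Since $D$ is connected, $p$ is simple and has a positive eigenfunction $u$, which we normalize in $L^2(\nu)$.

For a Brownian motion $B$ started at $0$, let $Q_t(y)=\mathbb P(y+B[0,t]\subset D)$. This function is increasing in $y$ with respect to $\leqq$. The following facts are classical [2, 5]; we prove them in the form we need.

**Lemma 1.**

1. *We have $0<p<1$, and $p(\mathcal C)<p(\mathcal C')$ whenever $\mathcal C\subsetneq\mathcal C'$.*
2. *For $y\in D$, as $t\to\infty$,*
$$t^{p/2}\,\mathbb P\big(y+B[0,t]\subset D,\ B_t/\sqrt t\in dz\big)\longrightarrow u(y)u(z)\,\nu(dz)$$
*in total variation.*
3. *For all $y$ and $t>0$, we have $Q_t(y)\le c\|y\|^pt^{-p/2}$.*
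4. *The function $u$ is harmonic and homogeneous of degree $p$. The first Dirichlet eigenvalue of $D\cap S^{m-1}$ is $p(p+m-2)$.*

*Proof.* (1) If $p=0$, the extension of $u$ by zero would be constant, which is impossible. Enlarging the cone removes an open set from $D$. If the eigenvalue did not increase, the new eigenfunction would minimize (2.2) and vanish on that set, contradicting simplicity and positivity. The same comparison with a half-space, whose eigenvalue is $1$, gives $p<1$.

(2) The Ornstein–Uhlenbeck process $\exp(-s)(y+B_{\exp(2s)-1})$ leaves $D$ exactly when $y+B$ does. Kill it on leaving $D$. Its density at time $1$ with respect to $\nu$ is bounded. By the spectral theorem, its density at time $s$, multiplied by $\exp(ps)$, converges to $u(y)u$ in $L^2(\nu)$. Substitute $t=\exp(2s)-1$, and use the continuity of translations and dilations in $L^1(\mathbb R^m)$.

(3) By (2), $Q_t(e)\le ct^{-p/2}$. Also $Q_t(y)\le Q_t(\|y\|e)=Q_{t/\|y\|^2}(e)$.

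(4) Scaling and (2) give $u(ry)=r^pu(y)$. Hence $y\cdot\nabla u=pu$, and the eigenvalue equation becomes $\nabla^2u=0$. The restriction of $u$ to the sphere is then a positive Dirichlet eigenfunction with the stated eigenvalue. ∎

## 3 Cone dominance-based branch and bound under the Wiener measure

In this section, we show that $(1-p)LH_\varepsilon$ evaluations are asymptotically sufficient and necessary. We then determine the growth of $H_\varepsilon$.

### 3.1 Nearly efficient solutions

Let $V(r)=|\{t:\Delta(t)<r\}|$. Let $S(r,\ell)$ be the set of $t$ such that $\Delta(t)<r$ and $F(s)\leqq F(t)+re$ for some $s$ with $|s-t|\ge\ell$.

**Lemma 2.** *For $r,r',\ell>0$ and $0<s<t<1$, we have*
$$
\mathbb EV(r)\le cr^{2p},\qquad \mathbb E\int_{\{\Delta\ge r\}}d^{-2}\le cr^{-\gamma},\qquad \mathbb EH_\varepsilon\le c\varepsilon^{-\gamma},\tag{3.1}
$$
$$
\mathbb P(\Delta(s)<r,\ \Delta(t)<r')\le c\,(rr')^{2p}s^{-p/2}(t-s)^{-p}(1-t)^{-p/2},\tag{3.2}
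$$
$$
\mathbb E|S(r,\ell)|\le cr^{2p}(r^2/\ell)^{p/2}.\tag{3.3}
$$

*Proof.* The condition $\Delta(t)<r$ says that $re+F(\cdot)-F(t)$ stays in $D$. The increments on the two sides of $t$ are independent, so its probability is $Q_t(re)Q_{1-t}(re)$. Lemma 1(3) gives the first bound in (3.1). The second follows from (2.1) by summing over the sets $\{2^jr\le\Delta<2^{j+1}r\}$. The third follows from the first two with $r=\varepsilon$.

For (3.2), cut $[0,1]$ at $s$, $(s+t)/2$ and $t$. Apply Lemma 1(3) to the two pieces issuing from $s$ and the two issuing from $t$.

For (3.3), time reversal allows us to consider only witnesses $s\ge t+\ell$. Represent the forward increments at $t$ by $B$, and put $\zeta=\inf\{v\ge\ell:B_v\leqq re\}$. Then $re+B_\zeta\leqq2re$ when $\zeta<\infty$. By the strong Markov property, the expected measure in question is at most
$$
\mathbb E\left[\mathbf 1\{re+B[0,\ell]\subset D,\ \zeta\le1\}\int_0^{1-\zeta}Q_t(re)\,Q_{1-\zeta-t}(2re)\,dt\right].
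$$
The inner integral is at most $cr^{2p}$, and the event has probability at most $Q_\ell(re)\le c(r^2/\ell)^{p/2}$. ∎

For an interval $J$ with left endpoint $a_J$, put $\operatorname{osc}J=\max_{t\in J}\|F(t)-F(a_J)\|$. The reflection principle gives
$$
\mathbb P(\operatorname{osc}J\ge r)\le2m\exp\big(-r^2/(2m|J|)\big).\tag{3.4}
$$
Let $\eta=L^{-1/8}$, and let $h=2^{-k_1}$ be the largest power of $2$ not exceeding $\varepsilon^2L^{-1/2}$. A closed dyadic interval of length $h$ is called a *cell*. A cell $J$ is *rough* if $\operatorname{osc}J>\eta\varepsilon$.

Let $\mathcal E$ be the set of $t$ such that $\Delta(t)<\varepsilon L$ and $F(s)\leqq F(t)+\varepsilon Le$ for some $s$ in a rough cell. The next lemma shows that rough cells have a negligible effect.

**Lemma 3.** *We have $\mathbb E|\mathcal E|=o(\varepsilon^{2p})$.*

*Proof.* Take $r=\varepsilon L$ and $\ell=\varepsilon^2L^8$. By (3.3), $\mathbb E|S(r,\ell)|\le c\varepsilon^{2p}L^{-p}$. The points within $4\ell$ of $0$ or $1$ have measure $o(\varepsilon^{2p})$.

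For any other $t\in\mathcal E$, the window $[t-2\ell,t+2\ell]$ contains a rough cell. Call this event $E_t$. By (3.4),
$$\mathbb P(E_t)\le cL^9\exp(-L^{1/4}/(2m)).$$
Let $M$ be the maximum of $\|F(\cdot)-F(t)\|$ in the window. Condition on the increments in the window, and apply Lemma 1(3) on both sides of it. Together with the Cauchy–Schwarz inequality, this gives
$$
\mathbb P(\Delta(t)<r,\ E_t)\le\frac{c\,\mathbb E[(\sigma r+M)^{2p};E_t]}{(t(1-t))^{p/2}}\le\frac{c\,\ell^p\,\mathbb P(E_t)^{1/2}}{(t(1-t))^{p/2}}.
$$
The integral over $t$ is $o(\varepsilon^{2p})$. ∎

### 3.2 The discarding test

Put $r_k=(8mL2^{-k})^{1/2}$, and let $k_2$ be the least integer with $r_{k_2}\le\varepsilon$. Then $k_2\ge k_1$ and $2^{k_2-k_1}\le c\sqrt L$. Let $\mathcal G$ be the event that $\operatorname{osc}J<r_k$ for every dyadic interval $J$ of length $2^{-k}$ and every $k\le k_2$. By (3.4),
$$
\mathbb P(\mathcal G^c)\le c\varepsilon^2L.\tag{3.5}
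$$

**Discarding test.** *Give a dyadic interval $J$ of length $2^{-k}$ the lower bound $l(J)=F(a_J)-r_ke$. Discard $J$ if an evaluated point $x$ satisfies $F(x)\leqq l(J)$.*

Start by evaluating $F$ at $0$ and $1$, and set $\mathcal B_0=\{[0,1]\}$. To obtain $\mathcal B_k$, bisect every interval in $\mathcal B_{k-1}$, evaluate $F$ at all the new points, and then apply the test.

**Theorem 1.** *On $\mathcal G$, for $1\le k\le k_1$, the union of $\mathcal B_k$ contains all efficient solutions and is contained in $\{\Delta<3r_k\}$. Moreover,*
$$
\mathbb E\sum_{k\le k_1}\#\mathcal B_k\le c\,\varepsilon^{-\gamma}L^{(1+p)/2}.
$$

*Proof.* On $\mathcal G$ we have $F(t)-l(J)\in\operatorname{int}\mathcal C$ for $t\in J$. Hence a discarded interval contains no efficient solution.

Suppose that a tested interval satisfies $\Delta(a_J)\ge2r_k$. Then $F(s)\leqq F(a_J)-2r_ke$ for some efficient $s$, which lies in some $J'\in\mathcal B_k$. It follows that $F(a_{J'})\leqq F(s)+r_ke\leqq l(J)$, so $J$ is discarded. Thus retained intervals lie in $\{\Delta<3r_k\}$.

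Consequently $\#\mathcal B_k\le2^kV(3r_k)$ on $\mathcal G$, and $\mathbb E[\#\mathcal B_k;\mathcal G]\le c2^{k(1-p)}L^p$. Sum over $k$. By (3.5), the contribution of $\mathcal G^c$ is $O(L^{3/2})$. ∎

### 3.3 The complete algorithm

After discarding, each surviving cell is sampled with a spacing proportional to the square of its distance $d_X$.

**Algorithm 1.**

1. Construct $\mathcal B_{k_1}$, and let $X$ be the set of points evaluated so far.
2. For each $J\in\mathcal B_{k_1}$, put
$$d_J=d_X(a_J),\qquad n_J=\left\lceil\frac{(1-p)Lh}{(1-\eta)^3d_J^2}\right\rceil.$$
Divide $J$ into $n_J$ equal parts and evaluate $F$ at the division points.
3. If a value observed in $J\in\mathcal B_{k_1}$ differs from $F(a_J)$ by more than $\eta\varepsilon$ in norm, evaluate $F$ at all multiples of $2^{-k_2}$ in $J$.
4. Return the nondominated evaluated points.

Since $d_J\ge\varepsilon$, Steps 2 and 3 use at most $c\sqrt L$ evaluations per cell. In particular, $T\le c\varepsilon^{-2}L$ always. We first prove correctness.

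**Theorem 2.** *Algorithm 1 succeeds with probability tending to $1$ as $\varepsilon\to0$.*

*Proof.* A standard Brownian bridge $b$ in $\mathbb R^m$ satisfies
$$
\mathbb P(\max\|b\|\ge x)\le cx^{m-1}\exp(-2x^2),\qquad x\ge1.\tag{3.6}
$$
Indeed, choose at most $cx^{m-1}$ unit vectors so that every direction is within angle $1/x$ of one of them. On the event in (3.6), one of the corresponding scalar bridges reaches $x-1/(2x)$. Each does so with probability at most $\exp(2-2x^2)$.

Condition on the observations after Step 2. Call a part of $J$ *bad* if, somewhere on it, $F$ differs from its linear interpolant by at least $(1-\eta)d_J$. Apply (3.6) with $x^2=(1-p)L/(1-\eta)$. Each part is bad with conditional probability at most
$$cL^{m/2}\varepsilon^\gamma\exp(-\gamma L^{7/8}).$$
By Theorem 1, the expected number of parts is at most $c\varepsilon^{-\gamma}L^{3/2}$. Hence, with probability tending to $1$, the event $\mathcal G$ holds and no part is bad.

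On this event, let $t$ be efficient. It lies in some $J\in\mathcal B_{k_1}$. If Step 3 refines $J$, then $\|F(t)-F(x)\|<\varepsilon$ for an evaluated point $x$, so $t$ is covered. Otherwise,
$$\|F(t)-F(a_J)\|<\eta\varepsilon+(1-\eta)d_J\le d_J,$$
and therefore $F(t)+\varepsilon e\in A(X)$. ∎

Next we bound the number of evaluations.

**Theorem 3.** *Algorithm 1 satisfies $T\le(1-p)LH_\varepsilon+\rho_\varepsilon$, where $\rho_\varepsilon\ge0$ and $\mathbb E\rho_\varepsilon=o(\varepsilon^{-\gamma}L)$. Steps 1 and 3 have expected cost $o(\varepsilon^{-\gamma}L)$.*

*Proof.* Theorem 1 handles Step 1, since $p<1$. By (3.5), $\mathbb E[T;\mathcal G^c]=O(L^2)$. The cells contained in $\mathcal E$ cost at most $c\sqrt L\,|\mathcal E|/h$, which has expectation $o(\varepsilon^{-\gamma}L)$ by Lemma 3.

It remains to consider, on $\mathcal G$, a retained cell $J$ containing some $t\notin\mathcal E$. By Theorem 1 and (2.1), both $\Delta(t)$ and $\varepsilon+d(t)$ are at most $c\varepsilon L^{1/4}<\varepsilon L$. Thus no $s$ with $F(s)\leqq F(t)+\varepsilon Le$ lies in a rough cell. In particular, $J$ is not rough, and Step 3 does not refine it.

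Let $\|y-F(t)-\varepsilon e\|<d(t)$. Then $y\in F(s)+\operatorname{int}\mathcal C$ for some efficient $s$, and $F(s)\leqq y\leqq F(t)+\varepsilon Le$. So $s$ lies in a retained cell $J'$ that is not rough. Therefore
$$y+\eta\varepsilon e\in F(a_{J'})+\operatorname{int}\mathcal C\subseteq A(X).$$
This proves $d_X(t)\ge d(t)-\sigma\eta\varepsilon$. Since $J$ is not rough and $d\ge\varepsilon$, we obtain
$$d_J\ge\big(1-(\sigma+3)\eta\big)\,d(t')\qquad\text{for all }t'\in J.$$
Hence $n_J-1\le(1+c\eta)(1-p)L\int_Jd^{-2}$. Sum over $J$, and note that $\eta L\,\mathbb EH_\varepsilon=o(\varepsilon^{-\gamma}L)$ by (3.1). ∎

### 3.4 A lower bound for all algorithms

The next theorem shows that the factor $1-p$ cannot be improved.

**Theorem 4.** *For each $\beta\in(0,1)$, there are random variables $\rho'_\varepsilon\ge0$, depending only on $F$, with $\mathbb E\rho'_\varepsilon=o(\varepsilon^{-\gamma}L)$, such that for small $\varepsilon$ every algorithm satisfies*
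$$
\mathbb P\big(\text{success and }T<\beta(1-p)LH_\varepsilon-\rho'_\varepsilon\big)\le\varepsilon.
$$

*Proof.* When the algorithm stops, reveal $F$ at all multiples of $h$ free of charge. Let $X$ be the enlarged set of observed points. If the algorithm succeeds, then $X$ is an $\varepsilon$-cover.

Call an interval $I$ between consecutive points of $X$ a *gap*. Let $q_I$ be the conditional probability, given the observations, that its midpoint $t_I$ satisfies $F(t_I)+\varepsilon e\notin A(X)$. The bridges are independent, so the conditional probability that $X$ is an $\varepsilon$-cover is at most $\exp(-\sum_Iq_I)$. Thus
$$
\mathbb P\Big(\text{success and }\sum_Iq_I>L\Big)\le\varepsilon.
$$
It suffices to prove the bound on $T$ when $\sum_Iq_I\le L$.

Put $r=\varepsilon L^{1/4}$. Let $\mathcal J$ be the collection of cells that meet $\{\Delta<r\}$ and are not rough. Let $O$ be the complement of their union. These cells lie in $\{\Delta<2r\}$, and $O\subseteq\{\Delta\ge r\}\cup\mathcal E$. By (3.1) and Lemma 3,
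$$
\mathbb E\#\mathcal J\le c\varepsilon^{-\gamma}L^{(1+p)/2},\qquad \mathbb E\int_Od^{-2}=o(\varepsilon^{-\gamma}).\tag{3.7}
$$

Call a gap $I$ in a cell of $\mathcal J$ *heavy* if $\int_Id^{-2}>1/(\beta(1-p)L)$. A heavy gap contains a point $t$ with $d(t)^2<\beta(1-p)L|I|$.

Conditionally, $F(t_I)+\varepsilon e$ is Gaussian with covariance $|I|/4$ times the identity. Since the cell is not rough, its mean is within $2\eta\varepsilon$ of $F(t)+\varepsilon e$. The mean is therefore within $(1+2\eta)d(t)$ of some $z\notin A(X)$. Measured in standard deviations, this distance is at most
$$x=2(1+2\eta)\sqrt{\beta(1-p)L}.$$
The whole cone $z-\mathcal C$ lies outside $A(X)$. Integrate the Gaussian density over the part of this cone within one standard deviation of $z$. For small $\varepsilon$, we get
$$
q_I\ge c\exp\big(-(x+1)^2/2\big)\ge\varepsilon^{\beta'\gamma},\qquad\beta'=(1+\beta)/2.
$$
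Hence there are at most $L\varepsilon^{-\beta'\gamma}$ heavy gaps. Each satisfies $\int_Id^{-2}\le h/\varepsilon^2\le1$.

The cells of $\mathcal J$ contain at most $T+\#\mathcal J$ gaps in total. Consequently,
$$
H_\varepsilon\le\frac{T+\#\mathcal J}{\beta(1-p)L}+L\varepsilon^{-\beta'\gamma}+\int_Od^{-2}.
$$
Take $\rho'_\varepsilon=\#\mathcal J+L^2\varepsilon^{-\beta'\gamma}+L\int_Od^{-2}$, and apply (3.7). ∎

### 3.5 Convergence results

It remains to show that $\varepsilon^\gamma H_\varepsilon$ has a positive limit. We need a conditioned limit theorem of the kind proved by Garbit [10] for smooth convex cones. Our domain $D$ is not convex and need not be smooth, so we give a proof.

Fix $K,R,a>0$, and put $\xi_\varepsilon(v)=B_{\varepsilon^2v}/\varepsilon$ for $0\le v\le R$. Define a finite measure on pairs of continuous paths by
$$
\mu^a_\varepsilon(\cdot)=\varepsilon^{-p}\,\mathbb P\big((\xi_\varepsilon,B|_{[0,a]})\in\cdot\,,\ K\varepsilon e+B[0,a]\subset D\big).
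$$

**Lemma 4.** *As $\varepsilon\to0$, the measures $\mu_\varepsilon^a$ converge weakly. Under the limit, the endpoint $B_a$ has an absolutely continuous distribution.*

*Proof.* The total masses are bounded by Lemma 1(3). Fix $b\in(0,a)$ and condition on $\xi_\varepsilon$, whose law does not depend on $\varepsilon$. Apply Lemma 1(2) with starting point $Ke+\xi_\varepsilon(R)$ and time $b/\varepsilon^2-R$, using Lemma 1(3) for domination. This shows that the law of $(\xi_\varepsilon,K\varepsilon e+B_b)$, restricted to survival until $b$ and multiplied by $\varepsilon^{-p}$, converges in total variation.

By the Markov property, the distribution of $(\xi_\varepsilon,K\varepsilon e+B|_{[b,a]})$ under $\mu^a_\varepsilon$ also converges in total variation. In particular, the limiting endpoint distribution is absolutely continuous.

Put $b_j=2^{-j}b$. If $\max_{[0,b]}\|B\|>x$, then for some $j\ge1$ the oscillation of $B$ on $[b_j,b_{j-1}]$ exceeds $2^{-j/4}x/6$. This oscillation is independent of survival until $b_j$. A fourth-moment bound gives
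$$
\mu_\varepsilon^a\Big(\max_{[0,b]}\|B\|>x\Big)\le c_K\sum_{j\ge1}b_j^{-p/2}\,b_j^2\,2^jx^{-4}\le c_Kb^{2-p/2}x^{-4}.
$$
Thus replacing the second path by $v\mapsto B_{\max(v,b)}$ changes $\mu_\varepsilon^a$ by an amount that tends to $0$ with $b$ in the bounded Lipschitz metric, uniformly in $\varepsilon$. The family is therefore Cauchy in this complete metric. ∎

**Theorem 5.** *As $\varepsilon\to0$, the variable $\varepsilon^\gamma H_\varepsilon$ converges in $L^1$ to a random variable $Z$.*

*Proof.* Fix $K,R\ge1$, and let $U_t=[t-R\varepsilon^2,t+R\varepsilon^2]\cap[0,1]$. Define
$$
g_\varepsilon(t)=\varepsilon^{-2p}\,\mathbf 1\{\Delta(t)<K\varepsilon\}\,\frac{\varepsilon^2}{d_{U_t}(t)^2},\qquad Y_\varepsilon=\int_0^1g_\varepsilon(t)\,dt.
$$
The last factor in $g_\varepsilon$ is at most $1$. When $U_t$ is a full window, this factor is a fixed continuous function of the two rescaled pieces issuing from $t$. Indeed, moving the other values of $F$ by at most $x$ traps $A(U_t)$ between its translates by $\pm xe$.

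Put $r=(1+\sigma(K+1))\varepsilon$, and suppose that $\Delta(t)<K\varepsilon$. If $F(s)+\operatorname{int}\mathcal C$ meets the open ball of radius $d(t)$ about $F(t)+\varepsilon e$, then $F(s)\leqq F(t)+re$ by (2.1). Hence $d(t)=d_{U_t}(t)$ unless $t\in S(r,R\varepsilon^2)$. By (3.1) and (3.3),
$$
\mathbb E|\varepsilon^\gamma H_\varepsilon-Y_\varepsilon|\le cK^{-\gamma}+c_KR^{-p/2}.\tag{3.8}
$$

We now show that $Y_\varepsilon$ is Cauchy in $L^2$. Fix $0<s<t<1$, put $v=(s+t)/2$, and cut the path at $s,v,t$. Let
$$
\Gamma=\max_{x\ge v}\psi(F(s)-F(x)),\qquad \Gamma'=\max_{x\le v}\psi(F(t)-F(x)).
$$
These are continuous functions of the four pieces. For small $\varepsilon,\varepsilon'$, the expectation $\mathbb E[g_\varepsilon(s)g_{\varepsilon'}(t)]$ is an integral with respect to
$$\mu_\varepsilon^s\otimes\mu_\varepsilon^{v-s}\otimes\mu_{\varepsilon'}^{t-v}\otimes\mu_{\varepsilon'}^{1-t}.$$
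Its integrand is a fixed bounded continuous function times $\mathbf 1\{\Gamma<K\varepsilon,\ \Gamma'<K\varepsilon'\}$. By Lemma 4, the product measures converge weakly.

Under the limit measure, fix the two pieces issuing from $t$. Then $\Gamma=f(F(s)-F(t))$ for a function satisfying $f(y+xe)=f(y)+x$, so $\{f=0\}$ is Lebesgue null. Moreover, $F(s)-F(t)$ has an absolutely continuous distribution, because the endpoint of the piece from $s$ to $v$ does. Thus $\{\Gamma=0\}$ is a null set, and so is $\{\Gamma'=0\}$.

It follows that $\mathbb E[g_\varepsilon(s)g_{\varepsilon'}(t)]$ has a limit as $(\varepsilon,\varepsilon')\to(0,0)$. The bound (3.2) is integrable since $p<1$. By dominated convergence, $\mathbb E[Y_\varepsilon Y_{\varepsilon'}]$ also has a limit, and so $\mathbb E(Y_\varepsilon-Y_{\varepsilon'})^2\to0$.

Finally, choose $K$ and then $R$ large in (3.8). This shows that $\varepsilon^\gamma H_\varepsilon$ is Cauchy in $L^1$. ∎

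To treat every confidence level, we must exclude $Z=0$.

**Theorem 6.** *Almost surely, $Z>0$.*

*Proof.* Choose a unit vector $\lambda$ with $\langle\lambda,y\rangle\ge0$ on $\mathcal C$. Put $W=\langle\lambda,F\rangle$, and let $t^*\in(0,1)$ be its almost surely unique minimizer. Points $s$ with $W(s)>W(t)$ do not affect $\Delta(t)$, because $\psi(F(t)-F(s))<0$ for such $s$.

Let $V'(r)$ be the measure of the set of $t$ with $\Delta(t)<r$ and $W(t)<\min(W(0),W(1))-1$. Lemma 1(2), applied on both sides of $t$, and Fatou's lemma give $\mathbb EV'(r)\ge cr^{2p}$ for small $r$. By (3.2), $\mathbb EV'(r)^2\le cr^{4p}$. The Paley–Zygmund inequality yields $c_1>0$ such that
$$
\mathbb P\big(V'(r)\ge c_1r^{2p}\big)\ge c_1\quad\text{for all small }r.\tag{3.9}
$$

Divide $[0,1]$ into $n$ equal intervals. For one of them, say $[a,b]$, consider three independent events:

- the increments on $[a,b]$, rescaled to unit time, satisfy the event in (3.9) with $r=\varepsilon\sqrt n$;
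- $W>W(a)-n^{-1/2}$ on $[0,a]$;
- $W>W(b)-n^{-1/2}$ on $[b,1]$.

Each of the last two has probability at least $cn^{-1/2}$. For small $\varepsilon$, all three therefore hold with probability at least $c_2/n$, where $c_2$ does not depend on $n$.

When they hold, the points counted in the first event have smaller $W$ than every point outside $[a,b]$. Hence they satisfy $\Delta<\varepsilon$ for the whole path, and $t^*\in(a,b)$. In particular, the $n$ intersections are disjoint. Writing
$$V_n(\varepsilon)=|\{t:|t-t^*|\le1/n,\ \Delta(t)<\varepsilon\}|,$$
we obtain $\mathbb P(V_n(\varepsilon)\ge c_1n^{p-1}\varepsilon^{2p})\ge c_2$ for small $\varepsilon$.

Choose a deterministic sequence $\varepsilon_k\to0$ along which the convergence in Theorem 5 is almost sure. The events $\{\limsup_k\varepsilon_k^{-2p}V_n(\varepsilon_k)>0\}$ decrease with $n$, and each has probability at least $c_2$. Their intersection $E^*$ thus has positive probability.

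For any $b>0$ and all large $n$, the values of $\Delta$ within $1/n$ of $t^*$ can be computed from the path within $b$ of $t^*$. This follows from the uniqueness of the minimizer. Hence $E^*$ depends only on the germ of $F(t^*+\cdot)-F(t^*)$ at $0$.

Given $t^*$, the two sides of $W-W(t^*)$ are independent Brownian meanders [6]. The law of a meander is absolutely continuous with respect to that of the norm of a three-dimensional Brownian motion [13]. The components of $F$ orthogonal to $\lambda$ are independent of $W$. Near $0$, the conditional law of the recentered path is therefore absolutely continuous with respect to one fixed law generated by a Brownian motion. Blumenthal's zero–one law now gives $\mathbb P(E^*)=1$.

By (2.1), $\varepsilon^\gamma H_\varepsilon\ge\varepsilon^{-2p}V(\varepsilon)/(4\sigma^2)$. So $Z>0$ on $E^*$. ∎

We can now state the main result. Let $q_Y$ denote the quantile function of a random variable $Y$.

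**Theorem 7.** *For every $\delta\in(0,1)$,*
$$
\lim_{\varepsilon\to0}\frac{N(\varepsilon,\delta)}{\varepsilon^{-(2-2p)}\ln(1/\varepsilon)}=(1-p)\int_0^{1-\delta}q_Z(v)\,dv\ \in(0,\infty).
$$
*The limit is attained by Algorithm 1 if it abandons the most expensive instances after Step 1.*

*Proof.* For integrable $Y\ge0$, put
$$
\Psi_\delta(Y)=\int_0^{1-\delta}q_Y(v)\,dv=\min\{\mathbb E[\chi Y]:0\le\chi\le1,\ \mathbb E\chi\ge1-\delta\}.
$$
The minimum is attained by a function of $Y$. The functional $\Psi_\delta$ is monotone, $1$-Lipschitz in $L^1$, and continuous in $\delta$.

By Theorem 4, every algorithm with success probability at least $1-\delta$ satisfies
$$\mathbb ET\ge\beta(1-p)L\,\Psi_{\delta+\varepsilon}(H_\varepsilon)-\mathbb E\rho'_\varepsilon.$$
Apply Theorem 5 and let $\beta\uparrow1$ to obtain the lower bound.

For the upper bound, fix $\delta'\in(0,\delta)$. The cost $\widehat T=\sum_J(n_J-1)$ of Step 2 is known after Step 1. Continue with the probability $\chi(\widehat T)$ that attains $\Psi_{\delta'}(\widehat T)$, and otherwise stop. By Theorem 2, the success probability is at least $1-\delta'-o(1)$. By Theorem 3, the expected cost is at most
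$$(1-p)L\,\Psi_{\delta'}(H_\varepsilon)+o(\varepsilon^{-\gamma}L).$$
Apply Theorem 5 and let $\delta'\uparrow\delta$. The limit is positive by Theorem 6. ∎

Lemma 1(1) now shows that additional preference information always saves a power of $\varepsilon$.

**Corollary 1.** *If $\mathcal C\subsetneq\mathcal C'$ are cones as in Section 2, then for fixed $\delta$ the ratio of the optimal cost for $\mathcal C'$ to that for $\mathcal C$ has order $\varepsilon^{2(p(\mathcal C')-p(\mathcal C))}$, which tends to $0$.*

## 4 Results for particular cones

We now consider the two families of [16]. The polyhedral cones are
$$
\mathcal C_\tau=\Big\{y:(1-\tau)y_i+\tau\sum_jy_j\ge0,\ i=1,\dots,m\Big\},\qquad0\le\tau<1,
$$
where the trade-off bound $\tau$ is denoted by $\epsilon$ in [16]. The ice cream cone $\mathcal C_{(w,\theta)}$ consists of the vectors making an angle at most $\theta\in(0,\pi/2)$ with $w$.

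### 4.1 Bi-objective problems

If $m=2$ and $\mathcal C$ has opening angle $\alpha$, then $D\cap S^1$ is an arc of length $2\pi-\alpha$. Lemma 1(4) gives $p=\pi/(2\pi-\alpha)$. The opening angle of $\mathcal C_\tau$ is $\pi/2+2\arctan\tau$, so
$$
\gamma(\mathcal C_\tau)=\frac{2\pi-8\arctan\tau}{3\pi-4\arctan\tau}.
$$

| $\tau$ | $0$ (Pareto) | $0.25$ | $0.5$ | $0.75$ |
|---|---|---|---|---|
| $\gamma$ | $2/3$ | $0.512$ | $0.340$ | $0.166$ |

### 4.2 Ice cream cones

The solid angle of a cone is the spherical measure of $\mathcal C\cap S^{m-1}$. It determines the probability that two given solutions are comparable. When this probability is fixed, the ice cream cone saves the least.

**Theorem 8.** *Among cones in $\mathbb R^m$ with a given solid angle, the ice cream cone has the largest exponent $\gamma$.*

*Proof.* The spherical Faber–Krahn inequality states that a cap has the smallest first Dirichlet eigenvalue among open subsets of the sphere of given measure; see [9]. For an ice cream cone, $D\cap S^{m-1}$ is a cap. Apply Lemma 1(4). ∎

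For example, let $m=4$ and let $\varphi$ be the angle between $y$ and $w$. Then $u$ is a multiple of $\|y\|^p\sin((p+1)\varphi)/\sin\varphi$, and its first zero is at $\varphi=\pi-\theta$. Hence $p=\theta/(\pi-\theta)$ and $\gamma=2(\pi-2\theta)/(\pi-\theta)$.

### 4.3 Polyhedral cones with many objectives

Let $\Lambda(\kappa)$ be the lowest Dirichlet eigenvalue of $f\mapsto-f''+xf'$ on $(-\kappa,\infty)$ with Gaussian weight. It decreases continuously from $\Lambda(0)=1$ to $\Lambda(\infty)=0$. Put
$$
\kappa(m,\tau)=\frac{(1-\tau)\sqrt{2m\ln m}}{1+(m-1)\tau}.
$$

**Theorem 9.** *For all $m$ and $\tau$, we have $\gamma(\mathcal C_\tau)\le2-2\Lambda(\kappa(m,\tau))$. If $m\to\infty$ and $\kappa(m,\tau_m)\to\kappa_\infty\in[0,\infty]$, then*
$$\gamma(\mathcal C_{\tau_m})\longrightarrow2-2\Lambda(\kappa_\infty).$$

*Proof.* Write $y=x(1,\dots,1)^T/\sqrt m+z$ with $\sum_iz_i=0$, and put $g(z)=\max_iz_i/\sqrt{2\ln m}$. With $\kappa=\kappa(m,\tau)$, substitution gives
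$$D=\{x>-\kappa g(z)\}.$$
Under $\nu$, the variable $x$ is standard normal and independent of $z$. We have $g\ge0$. The usual estimates for Gaussian maxima give $\mathbb Eg\le1$, and $g\to1$ in probability as $m\to\infty$.

The normal distribution function $\Phi$ is concave on $[0,\infty)$, so $\nu(D)=\mathbb E\Phi(\kappa g)\le\Phi(\kappa)$. By Ehrhard's inequality [7], a half-space minimizes the eigenvalue (2.2) among open sets of given Gaussian measure. Therefore $p\ge\Lambda(\kappa)$. This proves the first assertion and, since $p<1$, the case $\kappa_\infty=0$.

Otherwise, fix $0<\kappa'<\kappa_\infty$ and a nonzero $f\in C_c^\infty(-\kappa',\infty)$. For large $m$, the bounded Lipschitz function $f(x+\kappa'g(z)-\kappa')$ has support in $D$. It is admissible in (2.2) by approximation. The Lipschitz constant of $g$ tends to $0$, and $g\to1$ in probability. By bounded convergence, the Rayleigh quotient of this function tends to the one-dimensional quotient of $f$. Thus $\limsup p\le\Lambda(\kappa')$. Let $\kappa'\uparrow\kappa_\infty$. ∎

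As $m\to\infty$, the exponent for Pareto dominance therefore tends to $2$, the exponent of a uniform grid. For any fixed $\tau>0$, it tends to $0$. In between, if $\tau_m\sim a\sqrt{2(\ln m)/m}$ with $a>0$, it tends to $2-2\Lambda(1/a)$. These statements concern the exponent only, since the constant in Theorem 7 depends on $m$.

## 5 Conclusion

Under the Wiener measure, the cost of approximating the efficient set is governed by the first Dirichlet eigenvalue of the complement of the ordering cone. A cone dominance-based branch and bound algorithm, followed by sampling at a locally chosen spacing, is asymptotically optimal among all adaptive algorithms. In this model, the reduction in subboxes observed in [16] corresponds to a strictly smaller complexity exponent.

The results concern one decision variable and count only function evaluations. The leading constant is expressed through the limit $Z$, whose distribution we have not found in closed form. An extension to several decision variables would need a substitute for the Markov property, on which both our estimates and our lower bound rely.
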